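# A linear-factor lower bound for splitting iteration methods for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study iterations for $(W+iT)u=b$, with $W$ and $T$ real symmetric positive definite, in which a step consists of boundedly many products and exact solves with polynomials in $W$ and $T$ of bounded degree. We prove that the worst-case spectral radius is at least an explicit number $\theta$, which depends only on the linear factors of the lowest-degree parts of the polynomials being inverted. For homogeneous polynomials without repeated linear factors the bound is asymptotically attained, if a solve may have several right-hand sides. Irreducible homogeneous factors of degree two or more contribute nothing. For example, solves with $W^2+T^2$ give the exact solution when $W$ and $T$ commute, but cannot keep the spectral radius away from one over all pairs. A corresponding bound holds for the Euclidean residual under Krylov subspace acceleration. For the two subsystems of the parameterized splitting (PS) method of Zhang and Zheng with $\alpha>1/2$, the optimal worst-case asymptotic factor is $\frac{(2\alpha)^{1/4}-1}{(2\alpha)^{1/4}+1}$.

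**Keywords** Complex symmetric linear systems · PS iteration method · Lower bounds · Noncommutative polynomials · Preconditioning

**Mathematics Subject Classification** 65F08 · 65F10 · 15A22 · 41A20

## 1 Introduction

We are concerned with the linear system
$$\mathcal Au=b,\qquad \mathcal A=W+iT\in\mathbb C^{n\times n},\tag{1.1}$$
where $W$ and $T$ are real symmetric positive definite (SPD). We call $(W,T)$ an SPD pair. Implicit time stepping and frequency-domain structural dynamics are typical sources of complex symmetric systems; see [2]. With $u=u_1+iu_2$ and $b=b_1+ib_2$, the real form of (1.1) is
$$\mathbf A\begin{pmatrix}u_1\\u_2\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix},\qquad \mathbf A=\begin{pmatrix}W&-T\\T&W\end{pmatrix}.\tag{1.2}$$

Many methods reduce (1.1) to a sequence of real subsystems of order $n$, whose coefficient matrices we call *inner matrices*. The MHSS method [2] uses $\alpha I+W$ and $\alpha I+T$. The PMHSS method [3] achieves spectral radius at most $\sqrt2/2$ on all SPD pairs with the inner matrix $W+T$. With two solves per step, the accelerated method of Axelsson and Kucherov [1] and the preconditioned GSOR method [12] achieve the factor $(\sqrt2-1)^2\approx0.172$.

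Zhang and Zheng [15] took a different inner matrix.

**PS iteration method.** For $\alpha>1/2$, iterate on (1.2) with the splitting matrix
$$\mathbf M(\alpha)=\begin{pmatrix}G_\alpha&0\\(1-\alpha)T&\frac12W\end{pmatrix},\qquad G_\alpha=W+2\alpha TW^{-1}T.\tag{1.3}$$

They proved convergence for every SPD pair, and reported very small GMRES iteration counts for $\alpha$ near $1/2$. The matrix $G_\alpha$ is SPD, but it contains an inverse and is usually dense. If $W$ and $T$ commute, as in their first test problem, it can be replaced by $WG_\alpha=W^2+2\alpha T^2$. This raises two questions. How fast can a method with the subsystems of (1.3) be? And what can be achieved with polynomial inner matrices such as $W^2+2\alpha T^2$ when $W$ and $T$ do not commute?

In this paper we attach to each list of polynomial inner matrices a number $\theta\in[0,1]$, computed from linear factors alone. With exact inner solves, bounded degrees, and the worst case taken over all SPD pairs, we prove the following.

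1. No stationary iteration with these inner matrices has worst-case spectral radius below $\theta$, even if its coefficients are chosen with full knowledge of $W$ and $T$ (Theorem 2.5).
2. For homogeneous polynomials without repeated linear factors, $\theta$ is the optimal asymptotic factor, where a solve may have several right-hand sides (Theorem 2.6). Homogeneous inner matrices admit a uniform factor below one if and only if one of them has a linear factor $T-\zeta W$ with $\zeta\notin[0,\infty)$ (Corollary 2.7).
3. In the sharp case, if $0<\theta<1$ and the inner matrices are always nonsingular, reaching relative residual $\varepsilon\le1/2$ takes $(1+o(1))\log(\sqrt\kappa/\varepsilon)/\log(1/\theta)$ steps as the condition number $\kappa$ of the pair grows, under the best possible acceleration (Corollary 3.2).
4. For the PS subsystems, $\theta=\frac{(2\alpha)^{1/4}-1}{(2\alpha)^{1/4}+1}$, and an explicit preconditioner attains it (Theorem 3.3). The eigenvalues found in [15] lead to the same expression with square roots in place of fourth roots.

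For iterations that are functions of the single matrix $W^{-1}T$, the number $\theta$ is the classical rate of rational approximation with prescribed poles; see Walsh [14] and Beckermann and Reichel [4]. That theory does not cover general polynomials in $W$ and $T$. Nor can commuting examples give the bound, since $W^2+T^2$ solves them exactly. Our main new ingredient is a noncommuting family on which every irreducible nonlinear factor becomes independent of the spectral parameter (Lemma 2.4).

Among related results, Dai, Lim and Ye [9] count the real operations needed for exact complex inversion. The lower bounds in [7, 10] concern matrix–vector products without inner solves. Braess and Peisker [6] pointed out that squaring can destroy spectral equivalence, a phenomenon akin to the one used here. We know of no published lower bound for the present class of methods.

Section 2 treats stationary iterations and Sect. 3 their acceleration. Section 4 contains examples, and Sect. 5 lists what remains open.

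## 2 The lower bound for splitting iteration methods

Let $\mathcal P_m$, $m\ge1$, be the space of complex polynomials of degree at most $m$ in noncommuting variables $\xi_1,\xi_2$. For a tuple $\mathbf p=(p_1,\dots,p_k)$ of nonzero elements of $\mathcal P_m$, the inner matrices are $P_j=p_j(W,T)$. If they are nonsingular, let $\mathcal H(\mathbf p)$ be the linear span of the matrices
$$q_k(W,T)\,P_k^{-e_k}\,q_{k-1}(W,T)\cdots P_1^{-e_1}\,q_0(W,T),\qquad q_j\in\mathcal P_m,\quad e_j\in\{0,1\}.\tag{2.1}$$
These operators are available in one *sweep* through the inner matrices, each solve being applied to any number of right-hand sides.

An *iteration matrix built from $\mathbf p$* is a matrix $L=I-HA$ of one of two kinds:

- $A=\mathcal A$ and $H\in\mathcal H(\mathbf p)$;
- $A=\mathbf A$ and the four blocks of $H$ lie in $\mathcal H(\mathbf p)$.

The PS method is included, because
$$G_\alpha=(W+i\gamma T)W^{-1}(W-i\gamma T),\qquad \gamma=\sqrt{2\alpha}.\tag{2.2}$$
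Its tuple is $(\xi_1+i\gamma\xi_2,\ \xi_1-i\gamma\xi_2,\ \xi_1)$.

A *form* is a nonzero homogeneous polynomial. Forms of degree $d$ are tensors in $(\mathbb C^2)^{\otimes d}$, and factors of forms are forms. A form factors after position $j$ exactly when its $2^j\times2^{d-j}$ coefficient matrix has rank one. Cutting at all such positions gives the factorization into irreducible forms. It is unique up to scalars, and can be taken real for a real form.

Let $\sqrt\zeta$ denote the square root with argument in $[0,\pi)$. For $z\notin[0,\infty)$ put
$$\varphi(z,\zeta)=\left|\frac{\sqrt z-\sqrt\zeta}{\sqrt z-\overline{\sqrt\zeta}}\right|,\qquad \varphi(z,\infty)=1.$$
Then $0\le\varphi\le1$, and $\varphi=1$ exactly for $\zeta\in[0,\infty]$. The *root* of a linear form $a_1\xi_1+a_2\xi_2$ is $\zeta=-a_1/a_2\in\mathbb C\cup\{\infty\}$. Let $p^{\rm low}$ be the nonzero homogeneous part of $p$ of lowest degree, and define
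$$\theta(p)=\prod_\zeta\varphi(i,\zeta),\qquad \theta(\mathbf p)=\prod_{j=1}^k\theta(p_j).\tag{2.3}$$
Here $\zeta$ runs, with multiplicity, over the roots of the linear factors of $p^{\rm low}$. An empty product is $1$.

To allow inner matrices with parameters tuned to the problem, we fix $k$, $m$ and a nonempty compact set $\mathcal C$ of such tuples, and put $\theta(\mathcal C)=\inf_{\mathbf p\in\mathcal C}\theta(\mathbf p)$.

A square matrix of noncommutative polynomials is *full* if it is not a product of two polynomial matrices with a smaller inner dimension. We need the following consequence of Cohn's theory [8].

**Lemma 2.1** ([11, Lemma 2.2]) *If $F$ is full, then for all sufficiently large $h$ the function $\det F(X,Y)$ is not identically zero on pairs of complex $h\times h$ matrices.*

Next, fix $z_*\notin[0,\infty)$. Let $\omega$ be the image under $s\mapsto s^2$ of the probability measure $\pi^{-1}\operatorname{Im}\sqrt{z_*}\,|s-\sqrt{z_*}|^{-2}ds$ on $\mathbb R$. For a nonzero scalar polynomial $f$ put
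$$M(f)=\exp\int\log|f|\,d\omega,\qquad \Theta(f;z_*)=\frac{|f(z_*)|}{M(f)}.$$
Poisson's formula gives $M(z-\zeta)=|\sqrt{z_*}-\overline{\sqrt\zeta}|\,|\sqrt{z_*}+\sqrt\zeta|$. Since $M$ is multiplicative,
$$\Theta(f;z_*)=\prod_{f(\zeta)=0}\varphi(z_*,\zeta)\le1.\tag{2.4}$$
The same formula shows that $M(a_1+a_2z)$ is positive and continuous in $(a_1,a_2)\ne0$ and $z_*$. A nonzero polynomial of degree at most $d$ is a constant times $d$ such factors of unit norm. Hence $M$ and $\Theta$ are jointly continuous in $f\ne0$ and $z_*$, as long as the degree stays bounded.

The next lemma is a discrete version of (2.4).

**Lemma 2.2** *For every $d$ there is a finite set $Z\subset(0,\infty)$ with the following property. If $f$ and $g\neq0$ are polynomials of degree at most $d$, and $f(z)=y_zg(z)$ for all $z\in Z$, then*
$$|f(z_*)|\le2M(g)\Big(\frac1{|Z|}\sum_{z\in Z}|y_z|^2\Big)^{1/2}.$$
*The set $Z$ can be chosen to avoid any given finite set.*

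*Proof* Let $Q:(0,1)\to(0,\infty)$ be the continuous inverse of the distribution function of $\omega$. For $r>d$, form $Z_r$ by taking one point, outside the given finite set, from the image under $Q$ of each interval $((j-1)/r,j/r)$.

Suppose that every $Z_r$ fails, with data $f_r,g_r,y^{(r)}$. Then $f_r\ne0$, so $y^{(r)}\ne0$. By rescaling we may assume that $y^{(r)}$ has mean square one and that the coefficient vector of $(f_r,g_r)$ has norm one. Along a subsequence, $(f_r,g_r)\to(f,g)\ne(0,0)$.

Regard $y^{(r)}$ as a step function on $(0,1)$ with $L^2$ norm one. If $g=0$, then $|y^{(r)}|\to\infty$ almost everywhere, contrary to Fatou's lemma. So $g\ne0$, and $y^{(r)}\to(f/g)\circ Q$ almost everywhere. Fatou's lemma gives $\int|f/g|^2d\omega\le1$, and continuity gives $|f(z_*)|\ge2M(g)>0$. But (2.4) and Jensen's inequality give $|f(z_*)|\le M(f)\le M(g)$, a contradiction. ∎

A form $q$ of degree at least two can be written uniquely as $q=\sum_{j,l=1}^2\xi_jq_{jl}\xi_l$. Let $\widehat q$ be the $2\times2$ polynomial matrix $(q_{jl})$. For a linear form put $\widehat q=q$.

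**Lemma 2.3** *For any finite set of irreducible forms $q$ there is an SPD pair $(X,Y)$ at which all the matrices $\widehat q(X,Y)$ are nonsingular.*

*Proof* Each $\widehat q$ is full. This is clear for linear $q$. In higher degree, a factorization $q_{jl}=r_js_l$ would give $q=(\xi_1r_1+\xi_2r_2)(s_1\xi_1+s_2\xi_2)$, contrary to irreducibility.

A product of nonzero polynomial functions is nonzero. So Lemma 2.1 provides a complex pair $(X_0,Y_0)$ such that every $\widehat q$ is nonsingular at both $(X_0,Y_0)$ and $(X_0^{\mathsf T},Y_0^{\mathsf T})$. It is then nonsingular at $X_1=X_0\oplus X_0^{\mathsf T}$, $Y_1=Y_0\oplus Y_0^{\mathsf T}$.

Write $\Gamma=\begin{pmatrix}0&I\\I&0\end{pmatrix}=\Omega^{\mathsf T}\Omega$ with complex $\Omega$. Since $\Gamma X_1$ is symmetric, so is $\Omega X_1\Omega^{-1}=\Omega^{-\mathsf T}\Gamma X_1\Omega^{-1}$. The same holds for $Y_1$. Thus $\prod_q\det\widehat q(X,Y)$ is a nonzero polynomial in the entries of a symmetric pair. It cannot vanish on all SPD pairs, which form an open subset of the real symmetric pairs. ∎

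A *test segment* consists of real matrices $W\succ0$, $T_0\succ0$, $T_1\succeq0$, a number $\eta>0$ and a nonreal point $z_*$ such that $W+iT(z_*)$ is singular, where
$$T(z)=T_0+\frac z{\chi(z)}T_1,\qquad \chi(z)=1+\eta z.$$
For $z\ge0$ we have $T_0\preceq T(z)\preceq T_0+T_1/\eta$. Given $\mathbf p$, put $P_j(z)=p_j(W,T(z))$ and define the scalar polynomials
$$D_j=\det(\chi^mP_j),\qquad D=\chi^{(k+1)m+1}D_1\cdots D_k.\tag{2.5}$$
If the segment has order $n$, then $\deg D\le d_0:=(k+1)m+kmn+1$.

**Lemma 2.4** *Let $0<\vartheta<\theta(\mathcal C)$. There are finitely many test segments such that every $\mathbf p\in\mathcal C$ satisfies*
$$D\not\equiv0,\qquad \Theta(D;z_*)>\vartheta\tag{2.6}$$
*on at least one of them.*

*Proof* On a fixed segment, (2.6) is an open condition on $\mathbf p$. By compactness it suffices to construct a segment for one given $\mathbf p$.

Apply Lemma 2.3 to the irreducible factors of $p_1^{\rm low},\dots,p_k^{\rm low}$, and let $h$ be the order of $X$ and $Y$. Choose $\mu_0>0$ different from the roots of all linear factors. With the $h\times h$ matrix $\Lambda(z)=\operatorname{diag}(z,\mu_0,\dots,\mu_0)$, set
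$$\widetilde W=\begin{pmatrix}X&0\\0&I\end{pmatrix},\qquad \widetilde T(z)=\begin{pmatrix}Y&\tau I\\\tau I&\Lambda(z+\tau)\end{pmatrix}.$$
We fix four small positive numbers $\tau,\delta,t,\eta$, in this order. All limits of polynomials below are coefficientwise, with bounded degree.

*Choice of $\tau$.* For a linear factor $a_1\xi_1+a_2\xi_2$, and also for $(a_1,a_2)=(1,i)$, the polynomial $\det(a_1\widetilde W+a_2\widetilde T(z))$ has degree at most one. At $\tau=0$ it equals
$$\det(a_1X+a_2Y)\,(a_1+a_2\mu_0)^{h-1}(a_1+a_2z),$$
a nonzero multiple of $a_1+a_2z$. Hence, as $\tau\to0$, the determinant of $\widetilde W+i\widetilde T(z)$ has a zero $z_0\to i$.

Let $g(z)$ be the product of these determinants over all linear factors, with multiplicity. By (2.4) and continuity, $\Theta(g;z_0)\to\theta(\mathbf p)$. Fix $\tau$ so that $z_0$ is nonreal, $\Theta(g;z_0)>\vartheta$ and $\Lambda(\tau)-\tau^2Y^{-1}\succ0$. The last condition gives $\widetilde T(0)\succ0$.

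*Choice of $\delta$.* Put $E=\operatorname{diag}(I,\delta I)$, $W_\delta=E\widetilde WE$ and $T_\delta(z)=E\widetilde T(z)E$. For a form $q$ of positive degree, the matrix $E^{-1}q(W_\delta,T_\delta)E^{-1}$ arises from $q(\widetilde W,\widetilde T)$ by inserting $E^2$ between consecutive letters. For linear $q$ nothing changes.

As $\delta\to0$, we have $E^2\to VV^{\mathsf T}$ with $V=(I\ \ 0)^{\mathsf T}$. Moreover $V^{\mathsf T}\widetilde WV=X$ and $V^{\mathsf T}\widetilde T(z)V=Y$. So every irreducible factor $q$ of degree at least two satisfies
$$E^{-1}q(W_\delta,T_\delta(z))E^{-1}\longrightarrow U\,\widehat q(X,Y)\,U^{\mathsf T},\qquad U=(\widetilde WV\ \ \widetilde TV)=\begin{pmatrix}X&Y\\0&\tau I\end{pmatrix}.\tag{2.7}$$
This limit is nonsingular and does not depend on $z$. Therefore $g_\delta(z)=\prod_j\det p_j^{\rm low}(W_\delta,T_\delta(z))$, divided by a power of $\delta$, tends to a nonzero multiple of $g$. Fix $\delta$ with $\Theta(g_\delta;z_0)>\vartheta$.

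*Choice of $t$.* As $t\to0$,
$$t^{-\deg p_j^{\rm low}}\,p_j(tW_\delta,tT_\delta(z))\longrightarrow p_j^{\rm low}(W_\delta,T_\delta(z)).$$
Define $W=tW_\delta$ and $T_0+zT_1=tT_\delta(z)$. For small $t$, the polynomial $f(z)=\prod_j\det p_j(W,T_0+zT_1)$ is nonzero and $\Theta(f;z_0)>\vartheta$.

*Choice of $\eta$.* Put $z_*=z_0/(1-\eta z_0)$. Then $z_*/\chi(z_*)=z_0$, so $W+iT(z_*)$ is singular. As $\eta\to0$, we have $D\to f$ and $z_*\to z_0$. Thus (2.6) holds for small $\eta$. ∎

We can now prove the lower bound. The trace argument below is a discrete substitute for the subharmonicity of the logarithm of the spectral radius, due to Vesentini [13].

**Theorem 2.5** *Let $0<\vartheta<\theta(\mathcal C)$. There is an SPD pair $(W,T)$ such that*
$$\rho(L)>\vartheta$$
*for every $\mathbf p\in\mathcal C$ with nonsingular inner matrices and every iteration matrix $L$ built from $\mathbf p$. If $\mathcal C$ consists of one tuple, the pair can be chosen so that its inner matrices are nonsingular.*

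*Proof* Choose $\vartheta_1\in(\vartheta,\theta(\mathcal C))$ and take the segments of Lemma 2.4 for $\vartheta_1$. Consider one of them, of order $n$, and put $\nu=2n$. The first $\nu$ power sums of $\nu$ complex numbers vanish simultaneously only if all the numbers vanish. By compactness and homogeneity, there is a constant $C_\nu$ with
$$\rho(B)\le C_\nu\max_{1\le r\le\nu}|\operatorname{tr}B^r|^{1/r}\tag{2.8}$$
for all matrices $B$ of order at most $\nu$. Choose an integer $l\ge1$ with $(2\nu C_\nu)^{1/l}<\vartheta_1/\vartheta$. Let $Z$ be the set of Lemma 2.2 for the degree $l\nu d_0$.

The required pair is the direct sum of the pairs $(W,T(z))$ over all segments and all $z$ in the corresponding sets $Z$. For a single tuple we use one segment and let $Z$ avoid the zeros of $D$. This makes the inner matrices nonsingular.

Let $L=I-HA$ be built from $\mathbf p\in\mathcal C$, and select a segment with $\Theta(D;z_*)>\vartheta_1$. Evaluating the expression for $L$ at $(W,T(z))$, with the same coefficients, gives $L(z)=I-H(z)A(z)$. For $z\in Z$ this matrix is a direct summand of $L$ up to a permutation, so $\rho(L(z))\le\rho(L)$.

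Since $D_jP_j^{-1}=\chi^m\operatorname{adj}(\chi^mP_j)$, the function $(D/\chi)H$ is a matrix polynomial. Hence
$$B=DL=DI-\big((D/\chi)H\big)(\chi A)$$
is a matrix polynomial of degree at most $d_0$. The matrix $A(z_*)$ is singular for both kinds of iteration: a null vector $v$ of $W+iT(z_*)$ gives the null vector $(v,-iv)$ of $\mathbf A(z_*)$. Therefore $D(z_*)$ is an eigenvalue of $B(z_*)$.

On $Z$ we have $\operatorname{tr}B(z)^{lr}=D(z)^{lr}\operatorname{tr}L(z)^{lr}$ and $|\operatorname{tr}L(z)^{lr}|\le\nu\rho(L)^{lr}$. Lemma 2.2 yields
$$|\operatorname{tr}B(z_*)^{lr}|\le2\nu\big(M(D)\rho(L)\big)^{lr},\qquad 1\le r\le\nu.$$
Applying (2.8) to $B(z_*)^l$ gives $|D(z_*)|^l\le2\nu C_\nu(M(D)\rho(L))^l$. Thus $\rho(L)\ge(2\nu C_\nu)^{-1/l}\,\Theta(D;z_*)>\vartheta$. ∎

For the converse we use the Chebyshev–Markov rational functions; see [5]. Let $\mathbf p^N$ be the tuple $\mathbf p$ repeated $N$ times.

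**Theorem 2.6** *Let $p_1,\dots,p_k$ be forms of degree at most $m/2$. Suppose that no $p_j$ has a repeated linear factor with root outside $[0,\infty]$, and that $\theta=\theta(\mathbf p)\in(0,1)$. Then for every $N\ge1$,*
$$\theta^N\le\sup_{(W,T)}\ \inf_L\ \rho(L)\le\frac{2\theta^N}{1-\theta^N}.\tag{2.9}$$
*Here $(W,T)$ runs over the SPD pairs with nonsingular inner matrices, and $L$ over the iteration matrices built from $\mathbf p^N$. The upper bound holds with coefficients independent of $(W,T)$.*

*Proof* The lower bound is Theorem 2.5 for $\mathcal C=\{\mathbf p^N\}$.

List the roots $\zeta_1,\dots,\zeta_r\notin[0,\infty]$ of the linear factors of all the $p_j$, with multiplicity, and define
$$\Phi(s)=\prod_{l=1}^r\frac{s-\overline{\sqrt{\zeta_l}}}{s-\sqrt{\zeta_l}},\qquad F(s^2)=\Phi(s)^N+\Phi(-s)^N.$$
The function $F(\mu)$ is rational and bounded at infinity, and its denominator divides $\prod_l(\mu-\zeta_l)^N$. We have $|\Phi|=1$ on $\mathbb R$, $|\Phi(\sqrt i)|=1/\theta$ and $|\Phi(-\sqrt i)|\le1$. Hence $R_N=F/F(i)$ satisfies
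$$R_N(i)=1,\qquad |R_N(\mu)|\le\frac{2\theta^N}{1-\theta^N}\quad(\mu\ge0).\tag{2.10}$$

Put $\psi(\mu)=(1-R_N(\mu))/(1+i\mu)$, $S=W^{-1}T$ and $H_N=\psi(S)W^{-1}$. Then $I-H_N\mathcal A=R_N(S)$, and $S$ has positive eigenvalues. It remains to show that $H_N\in\mathcal H(\mathbf p^N)$.

By partial fractions, $\psi$ is a combination of functions $(\mu-\zeta)^{-l}$. By the hypothesis on repeated factors, $l$ is at most the number of entries of $\mathbf p^N$ that have the factor $\xi_2-\zeta\xi_1$. Now
$$(S-\zeta I)^{-l}W^{-1}=\big((T-\zeta W)^{-1}W\big)^{l-1}(T-\zeta W)^{-1}.$$
If $p_j=q'(\xi_2-\zeta\xi_1)q''$, then $(T-\zeta W)^{-1}=q''(W,T)P_j^{-1}q'(W,T)$. Using a different entry of $\mathbf p^N$ for each of the $l$ inverses gives a product of the form (2.1). ∎

The endpoint cases for forms are immediate. If $\theta=0$, then $\mathcal A$ is a factor of an inner matrix, and one solve gives $L=0$. If $\theta=1$, then $H=0$ is optimal in the worst case.

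**Corollary 2.7** *Let $p_1,\dots,p_k$ be forms. The following are equivalent.*

(a) *For some $N$ and $m$, an iteration built from $\mathbf p^N$ has spectral radius bounded by a constant less than one on all SPD pairs with nonsingular inner matrices.*

(b) *Some $p_j$ has a linear factor whose root lies outside $[0,\infty]$.*

*Proof* If (b) fails, then $\theta(\mathbf p^N)=1$, and Theorem 2.5 excludes (a). If (b) holds, a solve with $P_j$ provides a solve with that linear factor, as in the last proof. Apply Theorem 2.6, or the case $\theta=0$, to this factor alone. ∎

## 3 Krylov subspace acceleration

A spectral radius bound says nothing directly about GMRES. We therefore also bound the stopping quantity used in [15],
$$\operatorname{RES}(u)=\|b-\mathcal Au\|/\|b\|,$$
where all norms are Euclidean.

For a subspace $\mathcal V\subset\mathbb C^n$, let $\mathcal P_m\mathcal V$ be the span of the vectors $q(W,T)v$ with $q\in\mathcal P_m$ and $v\in\mathcal V$. A sweep takes $\mathcal V$ to $\mathcal V^{(k)}$, where
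$$\mathcal V^{(0)}=\mathcal P_m\mathcal V,\qquad \mathcal V^{(j)}=\mathcal P_m\big(\mathcal V^{(j-1)}+P_j^{-1}\mathcal V^{(j-1)}\big).\tag{3.1}$$
Here $P_j^{-1}$ denotes the preimage, so singular inner matrices are allowed.

Let $\mathcal K_N$ be the result of $N$ sweeps applied to $\operatorname{span}\{b_1,b_2\}$. Take $m$ large enough that a sweep also covers the product with the system matrix. Then $\mathcal K_N$ contains the $N$th iterate, from a zero initial guess, of preconditioned Chebyshev iteration and of full, restarted or flexible GMRES for (1.1) or (1.2).

Let $\kappa(W,T)$ be the spectral condition number of $W\oplus T$.

**Theorem 3.1** *Let $0<\vartheta<\theta(\mathcal C)$. There is a constant $C$, depending only on $\mathcal C$, $k$, $m$ and $\vartheta$, with the following property. For all $\kappa\ge C$ and $N\ge1$ there are an SPD pair with $\kappa(W,T)\le\kappa$ and a real vector $b\neq0$ such that*
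$$\operatorname{RES}(u)\ge\frac1{1+C\kappa^{-1/2}\vartheta^{-N}}\tag{3.2}$$
*for every $\mathbf p\in\mathcal C$ and every $u\in\mathcal K_N$.*

*Proof* We first construct a problem whose condition number does not depend on $N$, and then add one row and column.

*Step 1.* Take the segments of Lemma 2.4, say $J$ in number. For each segment $\sigma$, choose a unit vector $y_\sigma$ with $y_\sigma^*(W+iT(z_*))=0$ and a real unit vector $c_\sigma$ with $y_\sigma^*c_\sigma\ne0$. Let $Z_\sigma$ be the set of Lemma 2.2 for the degree $Nd_0$.

Let $(W',T')$ be the direct sum of the pairs $(W,T(z))$ over all $\sigma$ and $z\in Z_\sigma$, and put $\mathcal A'=W'+iT'$. The eigenvalues of $W'$ and $T'$ lie in an interval $[\lambda_0,\lambda_1]\subset(0,\infty)$ independent of $N$. Let $c$ be the unit vector with blocks $(J|Z_\sigma|)^{-1/2}c_\sigma$, and let $\mathcal K'_N$ be generated from $c$ with this pair. We claim that
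$$\|c-\mathcal A'v\|\ge c_0\vartheta^N\quad(v\in\mathcal K_N'),\qquad c_0=\frac{\min_\sigma|y_\sigma^*c_\sigma|}{2\sqrt J}.\tag{3.3}$$

Select a segment $\sigma$ satisfying (2.6), and write the corresponding blocks of a vector $v$ as $(J|Z_\sigma|)^{-1/2}v_z$. A multiplication in (3.1) becomes polynomial in $z$ after multiplying by $\chi^m$. A solve $P_j(z)w_z=v_z$ implies $D_jw_z=\chi^m\operatorname{adj}(\chi^mP_j)v_z$. By induction, each $v\in\mathcal K'_N$ has a vector polynomial $\widetilde v$ of degree at most $N(d_0-1)$ such that $(D/\chi)^Nv_z=\widetilde v(z)$ on $Z_\sigma$.

The polynomial
$$f(z)=y_\sigma^*\big(D^Nc_\sigma-\chi^N(W+iT(z))\widetilde v(z)\big)$$
has degree at most $Nd_0$. On $Z_\sigma$ it equals $D^Ny_\sigma^*(c_\sigma-(W+iT(z))v_z)$, while $f(z_*)=D(z_*)^Ny_\sigma^*c_\sigma$. Lemma 2.2 gives
$$|D(z_*)|^N|y_\sigma^*c_\sigma|\le2M(D)^N\sqrt J\,\|c-\mathcal A'v\|,$$
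which proves (3.3).

*Step 2.* For $\kappa\ge4\lambda_1/\lambda_0$ put $\delta=(4\lambda_1/(\lambda_0\kappa))^{1/2}\le1$ and
$$W=\begin{pmatrix}W'&0\\0&\lambda_0\delta^2\end{pmatrix},\qquad T=\begin{pmatrix}T'&\frac12\lambda_0\delta c\\\frac12\lambda_0\delta c^{\mathsf T}&\lambda_0\delta^2\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.$$
For $\delta=1$ the eigenvalues lie in $[\lambda_0/2,2\lambda_1]$. Congruence with $\operatorname{diag}(I,\delta)$ places them in $[\lambda_0\delta^2/2,2\lambda_1]$ in general. So the pair is SPD and $\kappa(W,T)\le\kappa$.

Let $\Pi$ delete the last coordinate. Induction on the length of a word shows that
$$\Pi\,q(W,T)u-q(W',T')\Pi u\in\{r(W',T')c:\ r\in\mathcal P_m\}$$
for all $u$ and all $q\in\mathcal P_m$. The space on the right is contained in every space $\mathcal V^{(j)}$ formed in the construction of $\mathcal K_N'$. Thus each multiplication and each solve in (3.1) projects to the same operation for $(W',T')$, up to vectors already available there. Since $\Pi b=0$, we obtain $\Pi\mathcal K_N\subset\mathcal K_N'$.

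Let $u=(v,w)\in\mathcal K_N$ and put $s=-\frac i2\lambda_0\delta w$. The residual $r=b-\mathcal Au$ has the components
$$r'=sc-\mathcal A'v,\qquad r''=1-\tfrac i2\lambda_0\delta\,c^{\mathsf T}v-(1+i)\lambda_0\delta^2w.$$
By (3.3), $|s|\le\|r'\|/(c_0\vartheta^N)$. Since $W'\succeq\lambda_0I$, we also have $\lambda_0\|v\|\le\|\mathcal A'v\|\le\|r'\|+|s|$. Using $c_0\vartheta^N\le1$, we get
$$1\le|r''|+\tfrac\delta2\big(\|r'\|+|s|\big)+2\sqrt2\,\delta|s|\le\|r\|\Big(1+\frac{4\delta}{c_0\vartheta^N}\Big).$$
This is (3.2) with $C=\max\{4\lambda_1/\lambda_0,\ 8c_0^{-1}\sqrt{\lambda_1/\lambda_0}\}$. ∎

In particular, the residual can stay close to $1$ for a number of sweeps proportional to $\log\kappa$. In the setting of Theorem 2.6 the leading constant is exact.

**Corollary 3.2** *Let $\mathbf p$ satisfy the hypotheses of Theorem 2.6, with inner matrices that are nonsingular on every SPD pair. Let $N(\kappa,\varepsilon)$ be the least $N\ge1$ such that $\mathcal K_N$ contains a vector with $\operatorname{RES}\le\varepsilon$ whenever $\kappa(W,T)\le\kappa$ and $b\ne0$. Then, as $\kappa\to\infty$ and uniformly for $0<\varepsilon\le1/2$,*
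$$N(\kappa,\varepsilon)=(1+o(1))\,\frac{\log(\sqrt\kappa/\varepsilon)}{\log(1/\theta)}.$$

*Proof* For every $\vartheta\in(0,\theta)$ and large $\kappa$, (3.2) forces $\vartheta^{-N}\ge\sqrt\kappa/(2C\varepsilon)$. Conversely, the vector $H_Nb\in\mathcal K_N$ has residual
$$W^{1/2}R_N(W^{-1/2}TW^{-1/2})W^{-1/2}b.$$
By (2.10), its relative residual is at most $2\sqrt\kappa\,\theta^N/(1-\theta^N)$. ∎

We now return to the PS method. By [15, Theorem 3.1], the eigenvalues of $\mathbf M(\alpha)^{-1}\mathbf A$ other than $1$ lie in $(1/\alpha,2)$. The Chebyshev factor of this interval is $(\gamma-1)/(\gamma+1)$, where $\gamma=\sqrt{2\alpha}$. The next theorem shows how much more the same two subsystems can give.

**Theorem 3.3** *Let $\alpha>1/2$. The PS tuple, with any fixed number of further solves with $W$ or $T$, has*
$$\theta=\theta_\alpha:=\frac{(2\alpha)^{1/4}-1}{(2\alpha)^{1/4}+1}.$$
*Hence Theorems 2.5 and 3.1 apply to it with every $\vartheta\in(0,\theta_\alpha)$. Conversely, Chebyshev iteration for (1.1), started from zero with the preconditioner*
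$$H_\alpha=(I-2\alpha i\,W^{-1}T)\,G_\alpha^{-1},$$
*satisfies, for every SPD pair and with coefficients depending only on $\alpha$,*
$$\operatorname{RES}(u^{(N)})\le\sqrt{\kappa(W,T)}\;\frac{2\theta_\alpha^N}{1-\theta_\alpha^{2N}}.$$

*Proof* The two complex factors in (2.2) have the roots $\pm i/\gamma$. With $s=\gamma^{-1/2}<1$,
$$\varphi(i,i/\gamma)=\frac{1-s}{\sqrt{1+s^2}},\qquad \varphi(i,-i/\gamma)=\frac{\sqrt{1+s^2}}{1+s}.$$
Their product is $\theta_\alpha$. The forms $\xi_1$ and $\xi_2$ have the roots $\infty$ and $0$, and contribute the factor $1$.

With $S=W^{-1}T$ we have $G_\alpha=W(I+\gamma^2S^2)$, so
$$H_\alpha\mathcal A=I-i(\gamma^2-1)S(I+\gamma^2S^2)^{-1}.$$
Since $0\le\mu/(1+\gamma^2\mu^2)\le1/(2\gamma)$ for $\mu\ge0$, the eigenvalues lie on the segment from $1$ to $1-i(\gamma^2-1)/(2\gamma)$. The sum of the distances from the origin to its endpoints, divided by its length, is
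$$\frac{\gamma+1}{\gamma-1}=\frac12\big(\theta_\alpha+\theta_\alpha^{-1}\big).$$
The affine map of the segment onto $[-1,1]$ therefore sends the origin to $(w+w^{-1})/2$ with $|w|=1/\theta_\alpha$. At this point the $N$th Chebyshev polynomial has modulus at least $(\theta_\alpha^{-N}-\theta_\alpha^N)/2$. The error operator is a function of $S$, so the residual estimate follows as in Corollary 3.2. ∎

Applying $H_\alpha$ takes one solve with $G_\alpha$ and one with $W$. Each has two real right-hand sides, whereas in the PS method each has one. For real $b$, however, $u^{(N)}$ is $I-i\gamma^2S$ times a complex combination of the real vectors $(G_\alpha^{-1}T)^jG_\alpha^{-1}b$, $0\le j<N$. In that case $N$ real solves with $G_\alpha$ suffice. At $\alpha=1/2$, the identity $H_\alpha=\mathcal A^{-1}$ is the Frobenius inversion formula; see [9].

## 4 Examples

All values in this section come from closed formulas.

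*Example 4.1* Table 1 lists $\theta$ for several inner matrices. The quadratic form $\xi_1^2+\beta\xi_2^2$ is irreducible because its coefficient matrix $\operatorname{diag}(1,\beta)$ has rank two.

**Table 1** Values of $\theta$ for $\beta>0$

| Inner matrix | $\theta$ |
|---|---|
| $W$, $T$, $\beta I+W$, $\beta I+T$ | $1$ |
| $W^2+\beta T^2$, $W+\beta T^2$ | $1$ |
| $\beta W+T$ | $\Big(\dfrac{1+\beta-\sqrt{2\beta}}{1+\beta+\sqrt{2\beta}}\Big)^{1/2}\ge\sqrt2-1$ |

After normalization and inclusion of the limits $\beta=0,\infty$, the first two rows form a compact family with $\theta=1$. By Theorem 2.5, no iteration of the form (2.1) with these inner matrices and fixed $k,m$ has a uniform factor below one, however its parameters are tuned.

The same holds if $W+\beta T\operatorname{diag}(W)^{-1}T$, an obvious sparse substitute for $G_\alpha$, is also allowed. Indeed, an orthogonal similarity makes the diagonal of $W$ constant in the pair of Theorem 2.5, and the substitute then belongs to the second row.

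The third row shows that real inner polynomials with degrees summing to $d$ have $\theta\ge(\sqrt2-1)^d$. For $d=2$ this is the factor reached in [1, 12].

*Example 4.2* The effect (2.7) is visible already for $n=2$. For $\mu>1$ and $0<\delta<1$ let
$$W=\begin{pmatrix}1&0\\0&\delta^2\end{pmatrix},\qquad T=\begin{pmatrix}1&\delta\\\delta&\mu\delta^2\end{pmatrix}.$$
The eigenvalues of $W^{-1}T$ do not depend on $\delta$, and
$$\delta^{-2}\det\mathcal A=2-\mu+i(1+\mu),\qquad \delta^{-2}\det(W^2+T^2)=1+(2\mu^2-2\mu+3)\delta^2+\delta^4.$$
The second expression loses its dependence on $\mu$ as $\delta\to0$. For $H=(W^2+T^2)^{-1}(W-iT)$, which equals $\mathcal A^{-1}$ on commuting pairs, we obtain
$$\rho(I-H\mathcal A)=\frac{1-\delta^2}{\sqrt{1+(2\mu^2-2\mu+3)\delta^2+\delta^4}}\longrightarrow1.$$

*Example 4.3* Homogeneity cannot be dropped from Corollary 2.7. Put $K=W+T$ and $P=K^2+K+T/4$. This polynomial is irreducible, since a factorization would force its linear part to be a multiple of $\xi_1+\xi_2$.

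With $B=K^{-1/2}TK^{-1/2}$ we have $0\prec B\prec I$ and
$$K^{1/2}P^{-1}(I+K)K^{1/2}=I-\tfrac14\big(I+K+\tfrac14B\big)^{-1}B.$$
The last term has norm at most $1/4$. The normal matrix $F=\frac{1-i}2(I-B+iB)$ satisfies $\|F\|\le\sqrt2/2$ and $\|I-F\|\le\sqrt2/2$. Hence $H=\frac{1-i}2P^{-1}(I+K)$ gives $\rho(I-H\mathcal A)\le5\sqrt2/8<1$ on every SPD pair. This is why (2.3) uses the factors of $p^{\rm low}$ rather than those of $p$.

*Example 4.4* Table 2 compares the two asymptotic factors of Sect. 3 at four parameter values used in [15].

**Table 2** Worst-case asymptotic factors per sweep with the PS subsystems

| $\alpha$ | 0.515 | 0.605 | 1.25 | 7 |
|---|---|---|---|---|
| Chebyshev factor for $\mathbf M(\alpha)$ | 0.0074 | 0.0476 | 0.2251 | 0.5782 |
| Optimal factor $\theta_\alpha$ | 0.0037 | 0.0238 | 0.1140 | 0.3184 |

We have $\theta_\alpha<(\sqrt2-1)^2$ exactly when $\alpha<2$. For $\alpha\ge2$, a solve with $G_\alpha$ is therefore worth no more, in the worst case, than two solves with $W+T$.

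## 5 Conclusions

For iterations whose inner matrices are polynomials in $W$ and $T$, the worst-case convergence factor over all SPD pairs is bounded below in terms of linear factors alone. The optimal factor for the PS subsystems is exactly that of the two complex matrices $W\pm i\sqrt{2\alpha}\,T$ contained in $G_\alpha$. The polynomial substitute $W^2+2\alpha T^2$ has no linear factors and admits no uniform rate.

We have not determined the exact factor for inhomogeneous polynomials or for repeated linear factors. The order of the hard pairs and the constant in Theorem 3.1 come from compactness and are not explicit. Preconditioners that use individual matrix entries, such as incomplete factorizations, are in general outside the class considered, and special classes of pairs may allow faster convergence.

## References

1. Axelsson, O., Kucherov, A.: Real valued iterative methods for solving complex symmetric linear systems. Numer. Linear Algebra Appl. **7**, 197–218 (2000)
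2. Bai, Z.-Z., Benzi, M., Chen, F.: Modified HSS iteration methods for a class of complex symmetric linear systems. Computing **87**, 93–111 (2010)
3. Bai, Z.-Z., Benzi, M., Chen, F.: On preconditioned MHSS iteration methods for complex symmetric linear systems. Numer. Algorithms **56**, 297–317 (2011)
4. Beckermann, B., Reichel, L.: Error estimates and evaluation of matrix functions via the Faber transform. SIAM J. Numer. Anal. **47**, 3849–3883 (2009)
5. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
6. Braess, D., Peisker, P.: On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning. IMA J. Numer. Anal. **6**, 393–404 (1986)
7. Chen, C., Epperly, E.N.W., Mahoney, M.W., Meyer, R.A., Urschel, J.: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)
8. Cohn, P.M.: Free Ideal Rings and Localization in General Rings. Cambridge University Press, Cambridge (2006)
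9. Dai, Z., Lim, L.-H., Ye, K.: Complex matrix inversion via real matrix inversions. arXiv:2208.01239
10. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
11. Helton, J.W., Klep, I., Volčič, J.: Factorization of noncommutative polynomials and Nullstellensätze for the free algebra. arXiv:1907.04328
12. Hezari, D., Edalatpour, V., Salkuyeh, D.K.: Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations. Numer. Linear Algebra Appl. **22**, 761–776 (2015)
13. Vesentini, E.: On the subharmonicity of the spectral radius. Boll. Un. Mat. Ital. (4) **1**, 427–429 (1968)
14. Walsh, J.L.: Interpolation and Approximation by Rational Functions in the Complex Domain, 5th edn. American Mathematical Society, Providence (1969)
15. Zhang, G.-F., Zheng, Z.: A parameterized splitting iteration method for complex symmetric linear systems. Japan J. Indust. Appl. Math. **31**, 265–278 (2014)
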